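# The Approximability of Minimum ε-Subgraphs Changes at ε = 1/c

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ε-subgraph is a part of a similarity graph that contains the labeled vertices and whose harmonic solution (HS) has confidence at most ε on its boundary. Ganu and Kveton asked whether their greedy algorithm builds a nearly minimum ε-subgraph. We answer this question for the regularized HS with $c\ge2$ classes, on graphs of maximum degree $\Delta\ge3$ whose edge weights are at least the regularization parameter $\gamma>0$. For $\varepsilon<1/c$, the worst-case approximation ratio of the greedy algorithm is, up to absolute constants,

$$\frac{\Delta\,(1-c\varepsilon)}{\varepsilon^2\ln^2(c\varepsilon)}.$$

Lowering the confidence level gradually gives ratio $O(\Delta c^2/(1-c\varepsilon))$. For fixed $c$ and $\Delta$, this is optimal up to a constant among local algorithms that make sublinearly many queries. For $1/c<\varepsilon<1$, on $n$-vertex graphs of degree bounded in terms of $c$ and $\varepsilon$, the greedy ratio can be $\Omega(n)$, and approximation within $n^{1-\delta}$ is NP-hard. Our lower bounds use unweighted graphs and let $\gamma$ tend to zero.

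## 1. INTRODUCTION

Graph-based semi-supervised learning propagates a few labels through a large graph of unlabeled examples [12]. Ganu and Kveton [5] proposed to do this on a subgraph. Their algorithm computes the HS on the current subgraph, adds the neighbors of all vertices whose confidence exceeds $\varepsilon$, and repeats. The result is an *ε-subgraph*. The method saves work only if this subgraph is small, and they left open whether its size is close to the minimum.

In this work, we show that the answer depends on how $\varepsilon$ compares with $1/c$, the confidence of a uniform guess. Define

$$\rho=\frac{1-c\varepsilon}{\varepsilon^2\lambda^2},\qquad \lambda=\ln\frac1{c\varepsilon}.$$

The table lists our worst-case ratios. We assume throughout that $\gamma>0$ and that every edge has weight at least $\gamma$. The worst case is over both the graph and $\gamma$.

| Algorithm | Level | Ratio | Proposition |
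|---|---|---|---|
| Greedy | $\varepsilon<1/c$ | $\Theta(\Delta\rho)$ | 1, 3 |
| Annealed greedy | $\varepsilon<1/c$ | $O(\Delta c^2/(1-c\varepsilon))$ | 2 |
| Any local, $o(n)$ queries | $\varepsilon<1/c$ | at least $c(1-\varepsilon)/(1-c\varepsilon)$ | 4 |
| Any local, $o(n)$ queries | $\varepsilon\ge1/c$ | unbounded | 4 |
| Greedy | $\varepsilon>1/c$ | $\Theta(n)$ | 5 |
| Any polynomial-time | $\varepsilon>1/c$ | above $n^{1-\delta}$, unless P = NP | 5 |

In the last two rows, the degree is a constant that depends on $c$ and $\varepsilon$.

The threshold has a simple cause. Confidence can be low because the regularizer absorbs the random walk, or because the classes cancel each other. Below $1/c$, some absorption is necessary. Absorption takes vertices, and we charge the growth of the subgraph to them. Above $1/c$, cancellation suffices, and finding a few vertices that produce it is as hard as satisfiability.

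Section 2 gives the background. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 proves hardness.

Our notation follows [5]. The undirected graph $W$ has vertex set $V$, with $|V|=n$, and edge weights $w_{ij}$. Each vertex has at most $\Delta$ neighbors. The labeled and unlabeled vertices are $l\neq\emptyset$ and $u$. There are $c\ge2$ classes, and $0<\varepsilon<1$. A set $e\supseteq l$ induces the subgraph $W[e]$. Its *boundary* $\partial e$ consists of the vertices of $e$ with a neighbor outside $e$. We write $\bar A$ for a set $A$ together with its neighbors, and $t_+=\max\{t,0\}$.

## 2. RELATED WORK

The HS is due to Zhu *et al.* [12], and we use its regularized form [6, 5]. On $W[e]$, the vector $\mathbf f^e_i\in[0,1]^c$ is the indicator of the label when $i\in l$, and

$$\sum_j (W[e])_{ij}\,(\mathbf f^e_j-\mathbf f^e_i)=\gamma\,\mathbf f^e_i\qquad(i\in u). \tag{1}$$

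In particular, $\mathbf f^e_i=0$ outside $e$. Join every unlabeled vertex to a sink by an edge of weight $\gamma$. Then $f^e_i[k]$ is the probability that the random walk from $i$ is absorbed at a label of class $k$. It is also a voltage in the corresponding electrical network [8]. The *confidence* of $i$ is $\|\mathbf f^e_i\|_\infty$.

### 2.1 ε-subgraphs

The following is equivalent to Definition 2 of [5].

**DEFINITION 1.** *A set $e\supseteq l$ is an ε-subgraph if $\|\mathbf f^e_i\|_\infty\le\varepsilon$ for all $i\in\partial e$. The least size of an ε-subgraph is denoted by $\mathrm{OPT}$.*

The procedure $\mathrm{Grow}(e,\theta)$ works in rounds. Each round solves (1) and adds to $e$ all neighbors of all vertices whose confidence exceeds $\theta$. The procedure stops when nothing is added, so it returns a $\theta$-subgraph. The *greedy algorithm* of [5] is $\mathrm{Grow}(l,\varepsilon)$.

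Ganu and Kveton control its output through the distance from the labels. We know of no earlier comparison with OPT. We study size only, and do not use their claims about accuracy.

### 2.2 Local graph algorithms

The closest algorithms are local push [1] and the active-set methods for PageRank [9, 4, 11]. These methods treat the unexplored graph as absorbing, so their values only increase as the active set grows. In (1), the edges that leave $e$ are deleted instead. Confidence can then rise and fall, and a vertex can be expanded on evidence that later disappears. Our examples exploit this.

Instance optimality has been studied for estimating a PageRank value [3], and NP-hardness for discarding labels in harmonic interpolation [7]. Neither concerns the size of an ε-subgraph.

We borrow several ideas. Measuring progress by a quadratic potential is standard, and [4] applies it to active sets. Logarithmic test functions are familiar from Moser [10]. Gradually lowering a parameter is known as continuation, and [11] uses it for PageRank. Hiding a random leaf in a large tree is a standard device in query lower bounds.

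## 3. SMALL SUBGRAPHS BELOW THE THRESHOLD

We first show that adding vertices costs energy. We then bound the available energy in terms of OPT, once for the greedy algorithm and once for its annealed version.

### 3.1 Energy

The *total confidence* $s^e_i=\sum_k f^e_i[k]$ satisfies $\|\mathbf f^e_i\|_\infty\le s_i^e\le\min\{1,c\|\mathbf f^e_i\|_\infty\}$. Write $s^*=s^V$. For $x,y\in\mathbb R^V$, let

$$G_e(x,y)=\sum_{ij\in W[e]}w_{ij}(x_i-x_j)(y_i-y_j),\qquad Q_e(x,y)=G_e(x,y)+\gamma\sum_{i\in u}x_iy_i,$$

where each edge is counted once. We write $G_e(x)$ and $Q_e(x)$ when $x=y$. Equation (1) gives

$$Q_e(s^e,x)=0\quad\text{whenever } x=0\text{ on } l. \tag{2}$$

So $s^e$ minimizes $Q_e$ among vectors equal to 1 on $l$. Taking $x=\mathbf 1-s^e$ shows that the minimum is $E(e)=\gamma\sum_{i\in u}s^e_i$. By (2), the *deficit* $D(e)=E(V)-E(e)$ satisfies

$$D(e)=Q_e(s^*-s^e)+\sum_{ij\notin W[e]}w_{ij}(s^*_i-s^*_j)^2\ \ge\ \gamma\|s^*-s^e\|_2^2. \tag{3}$$

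**LEMMA 1.** *If $\varphi$ is Lipschitz on $[0,1]$, then*

$$G_e(\varphi(s^e))\le\gamma\sum_{i\in u}s^e_i\int_{s^e_i}^1\varphi'(t)^2\,dt.$$

**Proof:** Let $\psi(x)=\int_x^1\varphi'^2$. By Cauchy–Schwarz, $(\varphi(x)-\varphi(y))^2\le-(x-y)(\psi(x)-\psi(y))$. Hence $G_e(\varphi(s^e))\le-G_e(s^e,\psi(s^e))$. Since $\psi(s^e)$ vanishes on $l$, (2) gives the claim. ∎

We also need a network in which a set $A\supseteq l$ is disconnected from the sink. Let $Q^A_e(x)=G_e(x)+\gamma\sum_{i\notin A}x_i^2$, and let $E^A(e)$ be its minimum over vectors equal to 1 on $l$. Thus $E^l=E$.

**LEMMA 2.** *Suppose that every vertex of $e$ is connected to $l$ in $W[e]$, and let $e'=\mathrm{Grow}(e,\theta)$. Then*

$$|e'\setminus(e\cup\bar A)|\le\frac{3\Delta}{\gamma\theta^2}\left(E^A(e')-E^A(e)\right).$$

**Proof:** Both sides add over rounds, so we may assume that $e'$ is obtained in one round. Let $x$ and $x'$ be the minimizers for $e$ and $e'$ that vanish outside these sets, and put $d=x'-x$. The value $x_i$ is the probability of reaching $l$ when only vertices outside $A$ are joined to the sink. Therefore $x\ge s^e$.

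Assign each $j\in e'\setminus(e\cup\bar A)$ to a neighbor $i\in e$ whose confidence exceeds $\theta$. Then $i,j\notin A$, $x_i>\theta$ and $x_j=0$. Keep one $j$ for each $i$ that is used. This gives a matching $\mathcal M$ of new edges that covers at least a $1/\Delta$ fraction of the vertices $j$.

Minimality of $x$ gives $Q_e^A(x')=E^A(e)+Q^A_e(d)$. Since $w_{ij}\ge\gamma$,

$$E^A(e')-E^A(e)\ge\gamma\sum_{ij\in\mathcal M}\left(d_i^2+(x'_i-x'_j)^2+d_j^2\right).$$

Finally, $-d_i+(x'_i-x'_j)+d_j=x_i>\theta$, so each summand is at least $\theta^2/3$. ∎

### 3.2 The greedy algorithm

**PROPOSITION 1.** *If $\varepsilon<1/c$, the greedy algorithm returns at most $4\Delta\rho\cdot\mathrm{OPT}$ vertices.*

**Proof:** Let $S$ be a minimum ε-subgraph and let $e'$ be the output. Put $\varphi(t)=(1+\lambda^{-1}\ln t)_+$, which vanishes on $[0,c\varepsilon]$. The vector $\chi=\varphi(s^S)$ is 1 on $l$, and is 0 on $\partial S$ and outside $S$. So it changes only along edges of $W[S]$. For every $s\in[0,1]$,

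$$s\int_s^1\varphi'^2=\frac{s}{\lambda^2}\left(\frac1{\max\{s,c\varepsilon\}}-1\right)\le\frac{1-c\varepsilon}{\lambda^2}.$$

Lemma 1 now gives $E^S(e')\le G_S(\chi)\le\gamma|S|(1-c\varepsilon)/\lambda^2$. By Lemma 2 with $A=S$,

$$|e'|\le(\Delta+1)|S|+3\Delta\rho|S|.$$

The claim follows because $\rho=c^2\exp(\lambda)(\exp(\lambda)-1)/\lambda^2\ge c^2\ge4$. ∎

So the question of [5] has a positive answer below $1/c$, with a ratio independent of $n$ and $\gamma$. The ratio grows almost quadratically in $1/\varepsilon$. Section 4.2 shows that this growth is real. A small change to the algorithm removes it.

### 3.3 The annealed algorithm

> **Algorithm 1** Annealed subgraph growth.
>
> **Input:** graph $W$ and level $\varepsilon<1/c$
>
> $J\leftarrow$ the least integer $J\ge0$ with $2^Jc\varepsilon>1/16$
>
> $e_J\leftarrow\mathrm{Grow}(l,2^J\varepsilon)$
>
> **for** $j=J,\dots,1$: $\ e_{j-1}\leftarrow\mathrm{Grow}(e_j,2^{j-1}\varepsilon)$
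>
> **Output:** the ε-subgraph $e_0$

The cost of each stage is bounded by the deficit left by the previous one. The next lemma bounds this deficit in terms of $s^*$, which is the same in all stages.

**LEMMA 3.** *Suppose that $s^e\le a$ on $\partial e$, where $0<a\le1/8$. Then*

$$D(e)\le2\gamma a^2|e|\qquad\text{and}\qquad D(e)\le32\gamma a\sum_{i:\,s^*_i<8a}s^*_i.$$

**Proof:** Write $s=s^e$ and $D=D(e)$, and let $\varphi(t)=\min\{t,(2a-t)_+\}$. The vector $s-\varphi(s)$ is 1 on $l$, and is 0 on $\partial e$ and outside $e$. Hence

$$E(V)\le Q_V(s-\varphi(s))=Q_e(s-\varphi(s))=E(e)+Q_e(\varphi(s)).$$

Lemma 1 and the inequality $\varphi(t)^2\le t(2a-t)_+$ yield

$$D\le2\gamma\sum_i s_i(2a-s_i)_+. \tag{4}$$

This proves the first bound.

For the second, let $\psi$ be 1 on $[0,4a]$, 0 on $[8a,1]$, and linear in between. Put $z=\psi(s^*)$ and $X=\gamma\sum_{i:\,s_i^*<8a}s_i^*$. At every vertex,

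$$s_i(2a-s_i)_+\le2a\,s_iz_i+\tfrac14(s_i^*-s_i)^2.$$

This is immediate if $s_i^*\le4a$ or $s_i\ge2a$. Otherwise the left side is at most $a^2$ and $s_i^*-s_i>2a$. Substituting into (4) and using (3), we get

$$D\le8a\gamma\sum_i s_iz_i. \tag{5}$$

Since $z$ vanishes on $l$, we have $Q_e(s,z)=0=Q_V(s^*,z)$. Therefore

$$\gamma\sum_i(s_i-s_i^*)z_i=G_e(s^*-s,z)+\sum_{ij\notin W[e]}w_{ij}(s_i^*-s_j^*)(z_i-z_j)\le\sqrt{D\,G_V(z)},$$

by Cauchy–Schwarz and (3). Lemma 1 gives $G_V(z)\le X/(4a)$, and clearly $\gamma\sum_i s_i^*z_i\le X$. So (5) becomes

$$D\le8aX+4\sqrt{aXD}\le16aX+D/2.$$

Thus $D\le32aX$. ∎

**PROPOSITION 2.** *If $\varepsilon<1/c$, Algorithm 1 returns at most $\dfrac{2^{13}\Delta c^2}{1-c\varepsilon}\cdot\mathrm{OPT}$ vertices.*

**Proof:** Let $S$ be a minimum ε-subgraph, and put $a_j=2^jc\varepsilon$. The set $S$ is also a $2^J\varepsilon$-subgraph. Proposition 1, together with $\ln(1/a)\ge1-a$ and $a_J>1/16$, gives

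$$|e_J|\le\frac{1024\,\Delta c^2}{1-a_J}|S|.$$

This settles the case $J=0$. Otherwise $a_J\le1/8$ and $|e_J|\le1171\Delta c^2|S|$.

Each $e_j$ contains $\bar l$, and $s^{e_j}\le a_j$ on $\partial e_j$. Lemma 2 with $A=l$, followed by Lemma 3, gives

$$|e_0\setminus e_J|\le\sum_{j=1}^J\frac{12\Delta c^2D(e_j)}{\gamma a_j^2}\le384\Delta c^2\sum_i\ \sum_{j\ge1:\ s_i^*<8a_j}\frac{s_i^*}{a_j}. \tag{6}$$

The inner sum is geometric. It is at most 16, and it is also at most $s_i^*/(c\varepsilon)$. We use the first bound on $S$ and the second outside $S$.

Recall that $D(S)=\gamma\sum_i(s_i^*-s_i^S)$. By (3) and Cauchy–Schwarz,

$$\sum_{i\notin S}s_i^*=\frac{D(S)}\gamma+\sum_{i\in S}(s_i^S-s_i^*)\le\frac{D(S)}\gamma+\sqrt{\frac{|S|D(S)}\gamma}.$$

The first bound of Lemma 3, with $a=c\varepsilon$, shows that this is at most $2c\varepsilon|S|$. So the double sum in (6) is at most $18|S|$. Finally, $1171+384\cdot18<2^{13}$. ∎

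## 4. LOWER BOUNDS FOR LOCAL GROWTH

We now show that Proposition 1 is tight in all its parameters, and that the factor $1/(1-c\varepsilon)$ in Proposition 2 is necessary for local algorithms. All graphs in this section are unweighted and have one label per class. Asymptotic notation treats $c$, $\varepsilon$ and $\Delta$ as fixed. A cycle on two vertices means a single edge.

### 4.1 Currents

Let $x$ be $s^e$ or one class of $\mathbf f^e$. The current along an edge $ij$ of $W[e]$ is $x_i-x_j$, and an unlabeled vertex $i$ absorbs current $\gamma x_i$.

**LEMMA 4.** *Suppose that each label has degree one and starts a path of $L$ edges whose inner vertices are unlabeled and have degree two. If $P$ edges of $W[e]$ have the same pair of endpoint values, then these values differ by at most $c(1/L+\gamma L)/P$.*

**Proof:** Suppose that a label of value 1 emits current $I$. If its path is not contained in $e$, then $I\le\gamma L$. Otherwise each edge of the path carries at least $I-\gamma L$, and the total drop is at most 1. In both cases $I\le1/L+\gamma L$.

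For any $\theta<1$, conservation of current shows that the edges from $\{x>\theta\}$ to $\{x\le\theta\}$ together carry at most the total emitted current. Choose $\theta$ between the two values. ∎

### 4.2 The greedy algorithm

**PROPOSITION 3.** *For all $c\ge2$, $\Delta\ge3$ and $\varepsilon<1/c$, there are an unweighted graph of maximum degree $\Delta$ and a $\gamma\in(0,1]$ for which the greedy algorithm returns at least $\Delta\rho\cdot\mathrm{OPT}/800$ vertices.*

We hang about $1/\varepsilon$ large trees, called decoys, on a path. The algorithm reaches the decoy at the far end first. That decoy lowers the confidence near it, but leaves the next decoy above $\varepsilon$. So the algorithm takes all decoys, one at a time. Other trees, called drains, would have made this unnecessary, but they are reached too late.

**Proof:** Let $m=\lceil1/(8\varepsilon)\rceil$ and $r=\lceil\lambda\rceil$. Let $N\to\infty$ through multiples of $r$, and put

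$$\gamma=N^{-4},\qquad h=\lceil8\varepsilon N\rceil,\qquad M=\lceil N^3/(16\varepsilon)\rceil.$$

*Parts.* To make a *wire*, take two complete binary trees with $2^{\lceil\log_2N\rceil}$ leaves, and join corresponding leaves by disjoint paths of equal length. Add a pendant edge at each root. The free ends of these two edges are the ends of the wire. Our wires have length $\Theta(N)$, and hence $O(N^2)$ vertices. They delay the algorithm but have little resistance.

A *tank* with $K$ leaves is a rooted tree with $\lceil K/2^i\rceil$ vertices at height $i$, for $0\le i\le\lceil\log_2K\rceil$. Each vertex of positive height has one or two children. The tank has $2K+O(\log K)$ vertices.

*The graph.* There is one copy of the following structure for each class. The *spine* is a path $v_0,v_1,\dots$ that starts at the label $v_0$. Let $z_j=v_{N+2+(m-j)h}$ for $1\le j\le m$. The spine ends at $z_1$, so its length is at most $2N+O(1)$. We attach three kinds of wires, with lengths determined by the stated distances.

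- For $1\le j\le m$, a wire joins $z_j$ to the root of *decoy* $j$, a tank with $M$ leaves. This root is at distance $(j+2)N$ from $v_0$. Each leaf gets $\Delta-1$ additional pendant vertices, which form *fringe* $j$.
- For $1\le i\le r$, a wire joins $v_{iN/r}$ to the root of a *drain*, a tank with $\lceil\lambda N^3\rceil$ leaves. This root is at distance $(m+4)N$ from $v_0$.
- A wire joins $v_{N+1}$ to a vertex $b$ at distance $(m+4)N$ from $v_0$.

Finally, join the $c$ copies of $b$ in a cycle. The maximum degree is $\Delta$.

Let $S$ be obtained by deleting, in each copy, $v_{N+2}$ and everything that it separates from $v_0$. Let $B_t$ be the set of vertices within distance $t$ of the labels, where $t\le(m+3)N$.

On $S$ and on each $B_t$, symmetry makes the solution constant on every layer of a wire. Apply Lemma 4 with $L=N/r$. The drop is $O(1/N)$ on each edge, and $O(1/N^2)$ on each edge of the parallel paths of a wire. It follows that

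$$\text{every class varies by }o(1)\text{ on the included part of each wire and tank.} \tag{7}$$

*The set $S$ is an ε-subgraph.* Its boundary consists of the copies of $v_{N+1}$. By rotational symmetry, $s^S$ sends no current along the cycle. So each spine edge carries exactly the current that is absorbed behind it in its own copy.

Let $y_i$ be the value of $s^S$ at $v_{iN/r}$, with $y_0=1$. By (7), drain $i$ absorbs $(2\lambda/N)(y_i+o(1))$. This current crosses the preceding $N/r$ spine edges, and so

$$y_{i-1}\ge(1+2\lambda/r)\,y_i-o(1).$$

Thus the total confidence at $v_{N+1}$ is at most $(1+2\lambda/r)^{-r}+o(1)$. Since $1+2t>\exp(t)$ for $0<t\le1$, we have $(1+2\lambda/r)^{-r}<c\varepsilon$.

By (7) and Lemma 4, the values of class 1 at the $c$ copies of $v_{N+1}$ differ by $o(1)$. By symmetry, the same holds for the $c$ classes at one copy. So each class is below $\varepsilon$ for large $N$, and

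$$\mathrm{OPT}\le|S|=(2cr\lambda+o(1))N^3. \tag{8}$$

*The greedy algorithm takes every fringe.* We show that, as long as $B_t$ misses a fringe, all vertices of $\partial B_t$ have confidence above $\varepsilon$. By induction, the algorithm then holds exactly $B_t$ after $t$ rounds, until it has every fringe. During this time $t<(m+3)N$ and the copies are disconnected in $W[B_t]$. We consider one copy and its own class.

If $t<3N$, then $B_t$ has $O(N^2)$ vertices. The total current is $O(N^{-2})$, so every value is $1-O(1/N)$.

Now let $t\ge3N$, so that $B_t$ contains the spine. Let $j$ be the first index whose fringe is missing. The ball contains no vertex of this fringe, of a later decoy, or of a drain. Let $y$ be the value at $z_j$. The current on a spine edge before $z_j$ is at most the sum of three terms.

1. The current that continues along the spine beyond $z_j$ is zero if $j=1$. Otherwise it is at most $y/h+\gamma h$, because it enters a path of $h$ edges without branches along which the drop is at most $y$.
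2. Decoy $j$ absorbs at most $\gamma(2M+O(\log N))y$, because its values are at most $y$.
3. The spine and the wires absorb $O(\gamma N^2)$.

The sum is at most $y/(4\varepsilon N)+O(N^{-2})$. There are at most $2N+O(1)$ such edges, so $1-y\le y/(2\varepsilon)+o(1)$. Hence

$$y\ge\frac{2\varepsilon}{1+2\varepsilon}-o(1).$$

As $\varepsilon<1/2$, this exceeds $\varepsilon$ by a constant margin. The spine values before $z_j$ are at least $y$. Every boundary vertex lies in a wire or tank attached at or before $z_j$. By (7), its confidence exceeds $\varepsilon$.

*The ratio.* The fringes have $cm(\Delta-1)M\ge c(\Delta-1)N^3/(128\varepsilon^2)$ vertices. By (8), the ratio is at least

$$\frac{\Delta-1}{256\,\varepsilon^2\lambda(1+\lambda)}-o(1).$$

Since $1-c\varepsilon\le\min\{1,\lambda\}\le2\lambda/(1+\lambda)$ and $\Delta-1\ge2\Delta/3$, this is at least $\Delta\rho/768-o(1)$. ∎

### 4.3 All local algorithms

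A *local algorithm* knows $n,c,\varepsilon,\gamma$ and initially sees only the labeled vertices. It may query any vertex that it has seen, which reveals the neighbors of that vertex. It may be randomized, and it outputs a set of seen vertices. The greedy and annealed algorithms are local, and query only the vertices that they output.

**PROPOSITION 4.** *Let $K<c(1-\varepsilon)/(1-c\varepsilon)$ if $\varepsilon<1/c$, and let $K$ be any constant otherwise. There are random unweighted instances of maximum degree 3, with $n\to\infty$ and $\mathrm{OPT}=O(\log^4n)$, on which any local algorithm that makes $o(n)$ queries finds an ε-subgraph of size at most $K\cdot\mathrm{OPT}$ with probability $o(1)$.*

**Proof:** Choose $\mu>(1/(c\varepsilon)-1)_+$ such that $K\mu<1/\varepsilon-1$. Let $d\to\infty$, $N=d^2$ and $\gamma=N^{-3}$. For each class $k$, a path of $N$ edges joins its label to the root of a complete binary tree of depth $d$. Choose a uniformly random leaf $b_k$ in each tree, and join $b_1,\dots,b_c$ in a cycle.

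Consider one path together with a connected subtree that contains the root and has $m=O(N^2)$ vertices. If the root has value $y$, Lemma 4 shows that all values in the subtree are $y+O(d/N)$. Each path edge carries $\gamma m(y+o(1))+O(\gamma N)$. Summing over the path, we find that the values in the subtree are

$$\frac1{1+m/N^2}+o(1). \tag{9}$$

To bound OPT, take the paths and isomorphic subtrees with $\lceil\mu N^2\rceil$ vertices that contain the leaves $b_k$ in corresponding positions. By symmetry, the total confidence sends no current along the cycle, so it is given by (9). The union of the subtrees has diameter $O(d)$, so each class varies by $o(1)$ on it. By symmetry again, every class has value $1/(c(1+\mu))+o(1)<\varepsilon$ there. Hence $\mathrm{OPT}\le(c\mu+o(1))N^2$.

Now fix the random bits of an algorithm that makes $q=o(n)$ queries. Until it sees some $b_k$, it behaves as it does on the graph without the cycle. There it sees at most $c+3q$ vertices. So it sees some $b_k$ with probability at most $(c+3q)/2^d=o(1)$.

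Suppose that it outputs an ε-subgraph of size $O(N^2)$ that contains no $b_k$. The component of each label must reach the root, since otherwise its last vertex has confidence $1-o(1)$. The component therefore has a boundary vertex in the tree. By (9), it has at least $(1/\varepsilon-1-o(1))N^2$ vertices. For large $d$, the $c$ components together have more than $K\cdot\mathrm{OPT}$ vertices. ∎

For fixed $c$ and $\Delta$, Propositions 2 and 4 agree up to a constant factor on the whole range $0<\varepsilon<1/c$. Proposition 4 also shows that the greedy ratio is unbounded at $\varepsilon=1/c$.

## 5. HARDNESS ABOVE THE THRESHOLD

Above $1/c$, even reading the whole graph does not help an efficient algorithm. We use the theorem of Berman, Karpinski and Scott [2] that satisfiability is NP-complete when each clause has three literals and each variable occurs exactly twice positively and twice negatively.

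**PROPOSITION 5.** *Fix $c\ge2$ and $1/c<\varepsilon<1$. There is a constant $\Delta$ such that the following hold on unweighted graphs of maximum degree at most $\Delta$, with $\gamma=1/(n\lceil\log_2n\rceil^2)$.*

*(a) For every $\delta\in(0,1)$, it is NP-hard to approximate OPT within $n^{1-\delta}$.*

*(b) There are arbitrarily large graphs with $\mathrm{OPT}=O(1)$ on which the greedy algorithm returns $\Omega(n)$ vertices.*

**Proof:** Fix a rational $\eta$ with $0<\eta<\min\{1/c,\varepsilon-1/c\}$, and an integer $H\ge3/(1-\varepsilon)$. Let $R$ be a large integer such that $R/c$ and $R\eta$ are integers. For $\sigma=\pm1$, put

$$b_\sigma=\frac1c+\sigma\eta,\qquad\beta_\sigma=b_\sigma+\frac{\varepsilon-b_\sigma+\eta\,\mathbb 1\{\sigma=-1\}}R.$$

For a clause $C$ whose literals have signs $\sigma_1,\sigma_2,\sigma_3$, define $q_C$ by

$$Hq_C+\sum_{i=1}^3\beta_{\sigma_i}=(H+3)\varepsilon+\frac\eta{2R}. \tag{10}$$

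As $R\to\infty$, $q_C$ tends to $\varepsilon+\sum_i(\varepsilon-b_{\sigma_i})/H$, which lies in $(\varepsilon,1)$. The implied constants below do not depend on the formula.

*The graph.* Each variable has a vertex called its *switch*, and each clause has a vertex called its *sensor*.

- Each occurrence of a literal, of sign $\sigma$, has a *port* adjacent to its switch and its sensor. The port also has $R$ labeled leaves. Classes 1 and 2 occur among them with frequencies $1/c+\sigma\eta$ and $1/c-\sigma\eta$, and every other class with frequency $1/c$.
- The sensor of $C$ is adjacent to $H$ *anchors*. Each anchor has $R^2$ labeled leaves. Of these, $\lfloor q_CR^2\rfloor$ have class 1, and the rest are spread as evenly as possible over the other classes.
- Each sensor is adjacent to the root of its own *tail*, a complete binary tree with $T$ vertices.

The labels, ports, anchors and sensors form the *frame*. Every ε-subgraph contains the neighbors of the labels, and hence the ports and anchors. For large $R$, an anchor always has confidence $q_C+O(R^{-2})>\varepsilon$, which forces its sensor into the subgraph. So every ε-subgraph contains the frame.

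*The sensors evaluate the clauses.* Let $e$ contain the frame. Declare a variable true when its switch is in $e$. We first set $\gamma=0$ and consider the components of $W[e]$ that contain labels. Tails then carry no current, and every tail vertex connected to its sensor has the same value as the sensor.

The values at a port are within $O(1/R)$ of its leaf frequencies, and those at an anchor are within $O(R^{-2})$ of its leaf frequencies. A switch in $e$ averages two ports of each sign, so its value for class 1 is $1/c+O(1/R)$. By (10), the value $z$ of class 1 at a sensor is $\varepsilon+O(1/R)$.

Consider a port of sign $\sigma$, and let $p$ be its value for class 1. Let $y\in\{0,1\}$ indicate that its switch is in $e$. Equation (1) gives

$$R(p-b_\sigma)=(\varepsilon-b_\sigma)-y\sigma\eta+O(1/R).$$

Equivalently, $p=\beta_\sigma-\eta\tau/R+O(R^{-2})$, where $\tau\in\{0,1\}$ indicates that the literal is true. Let $\tau_C$ be the number of true literals in $C$. Averaging at the sensor and using (10), we obtain

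$$(H+3)(z-\varepsilon)=\frac\eta R\left(\frac12-\tau_C\right)+O(R^{-2}). \tag{11}$$

Every class at a port is at most $1/c+\eta+O(1/R)$. Every class other than 1 at an anchor is at most $(1-\varepsilon)/(c-1)+O(R^{-2})<1/c$. So these other classes are also bounded away from $\varepsilon$ at a sensor.

Now fix $R$ large enough, which also fixes $\Delta$. There is a constant $\kappa>0$ such that:

- ports, and sensors of true clauses, have confidence at most $\varepsilon-\kappa$;
- sensors of false clauses, and the tail vertices connected to them, have confidence at least $\varepsilon+\kappa$.

*Restoring $\gamma$.* Let $\Gamma$ be the inverse of the unlabeled block of the Laplacian of these components. Regularization lowers class $k$ at $i$ by $\gamma\sum_j\Gamma_{ij}f^e_j[k]$. We have $0\le\Gamma_{ij}\le\Gamma_{ii}$, and $\Gamma_{ii}$ is the effective resistance from $i$ to $l$ [8]. This is at most the distance from $i$ to $l$ in $W[e]$, which is $O(\log n)$. So all values change by $O(\gamma n\log n)=o(1)$. For large $n$, the comparisons with $\varepsilon$ are preserved.

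*Part (a).* Let the formula have $\nu$ clauses. If it is satisfiable, take the frame and the switches of the true variables of a satisfying assignment. The boundary contains only ports and sensors, so this is an ε-subgraph of size $O(\nu)$.

If the formula is unsatisfiable, every ε-subgraph has a false clause. Neither its sensor nor any tail vertex connected to that sensor can be on the boundary. So the whole tail is included, and $\mathrm{OPT}\ge T$.

Choose $T=\Theta(\nu^{\lceil2/\delta\rceil})$. Then $n=\Theta(\nu T)$ is polynomial in $\nu$, and $n^{1-\delta}=O(T/\nu^{1+\delta})$. For large $\nu$, this is below the gap $\Omega(T/\nu)$.

*Part (b).* Use the satisfiable formula

$$(x\vee y\vee z)\wedge(x\vee\neg y\vee\neg z)\wedge(\neg x\vee y\vee\neg z)\wedge(\neg x\vee\neg y\vee z)$$

and let $T\to\infty$. Then $\mathrm{OPT}=O(1)$. The greedy algorithm holds the frame after two rounds. Ports never have confidence above $\varepsilon$, so it never adds a switch. The first clause stays false, and the algorithm adds its whole tail, which has $\Omega(n)$ vertices. ∎

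A small $\gamma$ is necessary for such examples. On unweighted graphs, the indicator of $l$ shows that $E(V)\le\Delta|l|$. Also $\mathrm{OPT}\ge|\bar l|$. So Lemma 2 with $A=l$ bounds the greedy ratio by $1+3\Delta^2/(\gamma\varepsilon^2)$, for every $\varepsilon$ and every $\gamma\le1$. By Proposition 5, this dependence on $\gamma$ is nearly optimal above the threshold. On graphs of the degree given there, no polynomial-time algorithm achieves ratio $O(\gamma^{-(1-\delta)})$, unless P = NP.

## 6. CONCLUSIONS

For the regularized HS on bounded-degree graphs with edge weights at least $\gamma$, the greedy ε-subgraph is guaranteed to be within a constant factor of the minimum, uniformly in $n$ and $\gamma$, exactly when $\varepsilon<1/c$. We determined this factor up to absolute constants. We also showed that annealing the confidence level attains the best order possible for local algorithms with $o(n)$ queries, when $c$ and $\Delta$ are fixed. Above $1/c$, the minimum is NP-hard to approximate within $n^{1-\delta}$.

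Some questions remain. Our bounds on the best local ratio differ by a factor of order $\Delta c$. At exactly $\varepsilon=1/c$, we rule out a constant ratio for local algorithms with $o(n)$ queries, but not for algorithms that read the whole graph. Finally, we have not treated the normalized Laplacian, or edges much lighter than $\gamma$.
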